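\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\LTL}{\mathrm{LTL}(\mathbf{C},+)}

\title{Hard selection with almost uniform attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct constant-size softmax transformers that perform table lookups, prefix sums and other hard selections, although their positional encoding is bounded and length-independent, and every attention weight is $(1\pm O(2^{-n}))/n$. They recognize the star-free languages, their extension by counting, the Dyck languages and, with polynomial padding, all of $\TC$. This removes the temperature scaling and the unbounded encodings from the simulation of temporal logics by Yang, Strobl, Chiang and Angluin (but their margin is constant, while ours is $2^{-n^{O(1)}}$, which we prove optimal up to the degree of the polynomial).
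\end{abstract}

\section{Introduction}

Many constructions of transformers for formal languages use \emph{hard attention}, where a position reads exactly the positions that it selects. In this way one obtains the star-free languages~\cite{YCA} and the temporal logic with counting $\LTL$~\cite{BKLP}. Actual transformers use softmax, and it is a basic question how much of this power they retain~\cite{LB}. The main obstacle is a lemma of Hahn~\cite{Hahn}. If a softmax transformer has fixed parameters, Lipschitz position-wise operations and a bounded positional encoding, then changing one of its $n$ input letters changes the vectors at the other positions by $O(1/n)$. Hahn applied this to two languages, parity and Dyck-2.

Parity can still be recognized under these assumptions, by the sign of a small output~\cite{CC}. However, Yang, Strobl, Chiang and Angluin~\cite{YSCA} point out that small outputs prevent modules from being composed, and that every solution known to them drops one of Hahn's assumptions. Their own simulation of temporal logic uses temperature $1/n$ or an encoding of size $n$. For counting, it uses an encoding of size $n^2$ even with temperature scaling. Svete et al.~\cite{SMCS} ask if softmax transformers with fixed parameters can simulate hard attention, and suggest that focusing on individual positions needs some non-uniformity. The length-independent constructions for parity in~\cite{KS,KSW} also rely on unbounded encodings.

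In this paper, we show that hard selection can be performed, and composed, with all of Hahn's assumptions in place. Our transformers are completely uniform, use no masks or layer norm, and have all attention scores exponentially close to $0$. Nevertheless, all positions can simultaneously read from, and add to, addresses that they have computed (Theorem~\ref{thm_main}). As a result, we recognize $\LTL$ with length-independent predicates, the solvable regular languages and the Dyck languages (Theorem~\ref{thm_lang}). With polynomial padding and margin $2^{-n^{O(1)}}$, we get exactly non-uniform $\TC$ (Theorem~\ref{thm_pad}). This includes the languages of the average-hard attention transformers of~\cite{Chiang,MS}. As in~\cite{BKLP,KS}, acceptance is by the sign of the output. Small margins are unavoidable: for Dyck-2, and even for a star-free language, we improve Hahn's bound $O(1/n)$ to $2^{-n^{\Omega(1)}}$ (Theorem~\ref{thm_lower}).

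We start from two ideas of Kozachinskiy and Steifer~\cite{KS}: any function of $n$ is the mean of a length-independent encoding, and a small signal can be read off the Taylor expansion of an attention output. They use the first idea to make scores huge. We use it to make them tiny, and then let $\Theta(n)$ positions cooperate in reading $\Theta(n)$ Taylor coefficients at once. The closest technique that we know is due to Yin and Gao~\cite{YG}, whose decoder with bounded scores recovers its input from exponential moments. It does so sequentially, in polynomially many steps of continuous chain of thought, while we use one forward pass. Obtaining polynomials from finite differences of an activation function is classical, see~\cite{Pinkus}.

It remains open if \emph{every} hard-attention transformer can be simulated under Hahn's assumptions without padding, as Theorem~\ref{thm_main} only handles scalar keys. We also do not know if our results hold under causal masking.

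\section{Preliminaries}

We use the model of~\cite{KS}, with exact real arithmetic. A layer of dimension $d$ consists of matrices $K,Q,O\in\mathbb{R}^{d\times d}$ and a ReLU network $\mathcal{N}\colon\mathbb{R}^d\to\mathbb{R}^d$. Given $f_1,\ldots,f_n\in\mathbb{R}^d$, it forms the \emph{scores} $s_{ij}=\langle Kf_j,Qf_i\rangle$ and replaces $f_i$ with
\[\mathcal{N}\left(f_i+O\,\frac{\sum_{j=1}^n e^{s_{ij}}f_j}{\sum_{j=1}^n e^{s_{ij}}}\right).\]

\begin{definition}
A completely uniform transformer $T$ over a finite alphabet $\Gamma$ is a finite sequence of layers, together with maps $\ell\colon\Gamma\to\mathbb{R}^d$ and $p\colon\mathbb{N}\to\mathbb{R}^d$. On a non-empty word $w$, the layers are applied to the vectors $\ell(w_i)+p(i)$, and $T(w)$ is the first coordinate of the first resulting vector. It recognizes $L$ if $T(w)>0$ for $w\in L$ and $T(w)<0$ for $w\notin L$. Its \emph{margin} is $\mu(n)=\min_{|w|=n}|T(w)|$.

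We call $T$ \emph{bounded} if $p$ is bounded, and \emph{flat} if, in addition, all its scores on words of length $n$ are $O(2^{-n})$.
\end{definition}

Attention takes convex combinations, so all vectors of a bounded transformer stay in a ball that does not depend on $n$. On any such ball, each layer is Lipschitz in the norm $\max_i\|f_i\|$, with a constant independent of $n$. Indeed, changing the scores by at most $\eta$ changes each weight by a factor of at most $e^{2\eta}$.

Until the end of the proof of Theorem~\ref{thm_lang}, we assume that $n\ge 8$. Let $N$ be the power of two with $N\le n<2N$, and set $m=N/2$. A quantity is \emph{moderate} if its absolute value is at most $2^{n^c}$ for a constant $c$. A \emph{scale} is a function $\sigma$ of $N$ with values in $(0,1]$ such that $1/\sigma$ is moderate. We write $O^*(x)$ for a quantity of absolute value at most $xM$, with $M$ moderate. If $x$ is a power of a scale $h$ that is yet to be chosen, the same $M$ must work for all small enough $h$. Thus, a choice of $h$ makes $O^*(h)$ smaller than any given scale. By $[\,\cdot\,]$ we denote the indicator of a condition.

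\begin{definition}
A \emph{feature} $y$ assigns a real number $y_i$ to each position $i$ of each word. It is \emph{stored} if it is a coordinate of the output of some flat transformer. It is \emph{available} if for every scale $\varepsilon$ there are a scale $\sigma$ and a stored feature $z$ such that $|z_i/\sigma-y_i|\le\varepsilon$ for all words and positions.
\end{definition}

Stored features are bounded, and hence available features are moderate. If a feature can be approximated within every scale by available features, then it is available.

Letter indicators and bounded functions of $i$ are stored. We can run several transformers one after another in disjoint coordinates. Therefore, stored features are closed under position-wise ReLU networks, in particular under $\min$ and $\max$. For the same reason, if $q,k,v$ are stored and $q_ik_j=O(2^{-n})$, then the following feature is stored:
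\[\Att(q,k,v)_i=\frac{\sum_{j} e^{q_ik_j}v_j}{\sum_{j} e^{q_ik_j}}.\]

\section{Construction}

For $l=0,\ldots,m-1$, we call the position $m+1+l$ the \emph{$l$-th helper}. A \emph{table} is a feature that equals some number $\theta(N,l)$ at the $l$-th helper, and $0$ outside the helpers. The first claim below is the bounded case of~\cite[Lemma 1]{KS}.

\begin{lemma}
\label{lem_const}
Every function $f(n)=O(1/n)$ is stored, and so is every table with $|\theta(N,l)|\le 1/(2N)$. Hence, moderate functions of $n$ and moderate tables are available.
\end{lemma}
\begin{proof}
The encoding $p(1)=f(1)$, $p(i)=if(i)-(i-1)f(i-1)$ is bounded, and uniform attention computes its mean $f(n)$.

A position $j$ is a helper only when $N$ equals $N_j$, the least power of two with $N_j\ge j$. We put into its encoding the number $1/N_j$ and the entry $\theta_j$ that it must hold in this case (with $\theta_j=0$ for $j\le4$). The stored feature
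\[\chi_j=\max\left\{0,\ \frac{1}{2N}-\left|\frac1{N_j}-\frac1N\right|\right\}\]
equals $1/(2N)$ at the helpers and $0$ elsewhere. The table is $\max\{-\chi_j,\min\{\chi_j,\theta_j\}\}$. For the last claim, multiply by a small scale.
\end{proof}

\begin{lemma}
\label{lem_arith}
If $x,y$ are available, then so are $x_iy_i$, $x_i\pm y_i$, $\max\{x_i,y_i\}$ and $\sum_j x_j$.
\end{lemma}
\begin{proof}
Let $\varphi(t)=e^t/(e^t+n-1)$. This is a shifted logistic function, so its fourth derivative is bounded by an absolute constant. Set $\gamma=\varphi''(0)=(n-1)(n-2)/n^3\ge 1/(2n)$, and take a scale $\delta\le 2^{-2N}$. The features $k_j=\delta\cdot[j=1]$ and $v_j=[j=1]/(\gamma N^2)$ are stored, since each is the minimum of $[j=1]$ and a function from Lemma~\ref{lem_const}. For a stored $u$, we thus have a stored feature
\[\Att(u,k,v)_i+\Att(-u,k,v)_i-2\Att(0,k,v)_i=\frac{\varphi(\delta u_i)+\varphi(-\delta u_i)-2\varphi(0)}{\gamma N^2}=\frac{\delta^2}{N^2}\left(u_i^2+O(n\delta^2)\right).\]
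As $4uu'=(u+u')^2-(u-u')^2$, any stored $u,u'$ give a stored feature
\[(u\odot u')_i=\delta^2N^{-2}\left(u_iu'_i+O(n\delta^2)\right).\]

Now let $u/\sigma$ and $u'/\tau$ approximate $x$ and $y$ within a scale $\eta$. Divided by the scale $\delta^2N^{-2}\sigma\tau$, the feature $u\odot u'$ equals $x_iy_i+O^*(\eta)+O(n\delta^2/(\sigma\tau))$. We make the error small by choosing first $\eta$ and then $\delta$. In the same way, $u\odot(\tau/N)$ and $u'\odot(\sigma/N)$ approximate $x$ and $y$ after division by a \emph{common} scale $\delta^2N^{-3}\sigma\tau$. We can then take their sum, difference and maximum. Finally, $\sum_jx_j$ is obtained by uniform attention and a multiplication by $n$.
\end{proof}

In particular, we can compare integer-valued available features, because $[x_i\ge y_i]=\min\{1,\max\{0,x_i-y_i+1\}\}$.

\begin{lemma}
\label{lem_read}
Let $a=\alpha/\sigma$, where $\alpha$ is stored and $\sigma$ is a scale, and let $h\le\sigma2^{-3N}$ be a scale. Let $c$ be an available feature, with value $c_{(l)}$ at the $l$-th helper. Then there is an available feature of the form
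\[(1+O^*(h))\cdot\sum_{l=0}^{m-1}c_{(l)}e^{hla_i},\]
where the first factor does not depend on $c$.
\end{lemma}
\begin{proof}
The table $k$ with entries $hl/\sigma\le2^{-2N}$ is stored. Let $c'$ be the available feature that equals $nc$ at the helpers and $0$ elsewhere. Then $\Att(\alpha,k,c')_i$ is the required sum, divided by $\frac1n\sum_je^{\alpha_ik_j}=1+O^*(h)$. If $z$ is stored and $z/\tau$ approximates $c'$ within $\varepsilon$, then $\Att(\alpha,k,z)/\tau$ approximates $\Att(\alpha,k,c')$ within $\varepsilon$. So the latter is available.
\end{proof}

Call a polynomial \emph{admissible} if it depends only on $N$, has degree $O(N)$, and has moderate coefficients. On an interval with moderate endpoints, its values and its derivative are moderate. By the Lagrange formula, we get an admissible polynomial if we interpolate moderate values at $O(N)$ moderate nodes with pairwise distances at least $1/(4N^2)$, provided that these data depend only on $N$.

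For an admissible $P$ of degree less than $m$ and a scale $h$, define a moderate table $\lambda_0,\ldots,\lambda_{m-1}$ by the identity $\sum_l\lambda_lz^l=P((z-1)/h)$. We have $(e^{ht}-1)/h=t+O(ht^2)$ for $|ht|\le1$. Hence, for $t$ in any fixed moderate range,
\begin{equation}
\label{eq_lambda}
\sum_{l=0}^{m-1}\lambda_le^{hlt}=P(t)+O^*(h),\qquad\sum_{l=0}^{m-1}|\lambda_l|=O^*(h^{1-m}).
\end{equation}

\begin{lemma}
\label{lem_poly}
If $a$ is available and $P$ is admissible, then $P(a_i)$ is available. In particular, the position $i$ is available.
\end{lemma}
\begin{proof}
First let $\deg P<m$. Replacing $a$ by a close enough approximation, we may assume that $a=\alpha/\sigma$ with $\alpha$ stored. Lemma~\ref{lem_read} with $c=\lambda$ gives $P(a_i)+O^*(h)$ by~\eqref{eq_lambda}, and we take $h$ small.

In general, $P(t)$ is a sum of $O(1)$ terms $(t^{m-1})^rP_r(t)$ with $r=O(1)$ and $\deg P_r<m$, so Lemma~\ref{lem_arith} applies. To get $i$, take $a_i=1/i$ and interpolate $P(1/j)=j$ for $j=1,\ldots,2N$.
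\end{proof}

\begin{theorem}
\label{thm_main}
Let $a,b,v,t$ be available features, where $a$ and $b$ are integer-valued.
\begin{enumerate}
\item[(a)] Assume that $a_i,b_i=O(n)$. Let $g\colon\mathbb{Z}\to\mathbb{R}$ depend only on $N$ and be moderate on arguments of size $O(n)$. Then $g(a_i)$ and $\sum_{j}g(a_i-b_j)v_j$ are available.
\item[(b)] Assume that $|a_i|,|b_i|\le n^{O(1)}$ and that $v,t$ are integer-valued. Then $\big[\sum_{j\colon b_j\le a_i}v_j\ge t_i\big]$ is available.
\end{enumerate}
\end{theorem}

For example, $g(x)=[x=0]$ gives the sum of $v_j$ over the positions whose key $b_j$ equals the query $a_i$. For $b_j=j$, this is the lookup of $v_{a_i}$. Taking $g(x)=[x\ge0]$ and $a_i=b_i=i$, we get prefix sums.

\begin{proof}
The plan is to route all communication through the helpers. The exponential $e^{hl(a_i-b_j)}$ splits into a factor depending on $i$ and a factor depending on $j$. So the $l$-th helper can sum over $j$ once, for all $i$ together, and then~\eqref{eq_lambda} turns these sums into a polynomial in $a_i-b_j$. This gives the following lemma, which we prove after deriving the theorem from it.

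\begin{lemma}
\label{lem_pair}
For any real-valued available $a,b,v$ and any admissible $P$ of degree less than $m$, the feature $y_i=\sum_jP(a_i-b_j)v_j$ is available.
\end{lemma}

Set $G=N/8$. In (a), we get $g(a_i)$ by interpolation and Lemma~\ref{lem_poly}. Next, cover the values of $a$ and $b$ by $O(1)$ intervals $I_r=\{rG,\ldots,rG+G-1\}$. Let $P_{rs}$ interpolate $g$ at the $2G-1<m$ points of $I_r-I_s$. Then
\[\sum_jg(a_i-b_j)v_j=\sum_{r,s}[a_i\in I_r]\sum_jP_{rs}(a_i-b_j)\cdot[b_j\in I_s]\,v_j,\]
which is available by Lemmas~\ref{lem_arith} and~\ref{lem_pair}.

For (b), we first show that
\begin{equation}
\label{eq_prod}
\prod_{j=1}^n(a_i-b_j)\ \text{ is available for all real-valued available } a,b.
\end{equation}
Split the positions into $16$ consecutive, possibly empty, groups of size at most $G$. It is enough to get $F(a_i)$, where $F(x)=\prod_{j\in J}(x-b_j)$ and $J$ is one of the groups. Take a small scale $\delta$ and set $H(x)=F(x+1/\delta)$. For $s=0,\ldots,n-1$, we have
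\[H(s)=\delta^{-|J|}\exp\Big(\sum_{j\in J}\ln\big(1+\delta(s-b_j)\big)\Big).\]
Replace $\ln(1+x)$ and $\exp(x)$ by their Taylor polynomials of degree $m-1$. Both are applied to arguments of size $O^*(\delta)$. So Lemmas~\ref{lem_pair} and~\ref{lem_poly} make $H(s)+O^*(\delta^{m-G})$ available at the position $s+1$. We now extrapolate, using the identity
\begin{equation}
\label{eq_extra}
H(x)=\sum_{l=0}^Gc_l\binom{x-l+G}{G},\qquad c_l=\sum_{s=0}^l(-1)^{l-s}\binom{G+1}{l-s}H(s).
\end{equation}
It holds for $x=0,\ldots,G$ because $(1-z)^{-G-1}(1-z)^{G+1}=1$, and hence for all $x$, as both sides have degree at most $G$. By (a), for $l\le G$, we get $c_l+O^*(\delta^{m-G})$ at the position $l+1$. We set the other positions to $0$. Lemma~\ref{lem_pair} then evaluates~\eqref{eq_extra} at $x=a_i-1/\delta$. The binomial coefficients at this point are $O^*(\delta^{-G})$, so the result is $F(a_i)+O^*(\delta^{m-2G})$. Since $m-2G\ge1$, this proves~\eqref{eq_prod}.

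Now let $a,b$ be as in (b). Adding a power of $N$ to both, we may assume that $1\le a_i,b_i\le N^c$ for a constant $c$. Let $E$ be a large fixed power of $N$, and set $X_i=(2a_i+1)^E$ and $Y_j=(2b_j)^E$. These features are available by repeated use of Lemma~\ref{lem_poly}. The ratio $X_i/Y_j$ is at least $2^{E/(2N^c)}$ if $b_j\le a_i$, and at most $2^{-E/(2N^c)}$ otherwise. As $v$ is moderate, for large $E$ the integer $S_i=\sum_{j\colon b_j\le a_i}v_j$ is within $1/4$ of
\[\sum_j\frac{v_jX_i}{X_i+Y_j}=\frac{X_iR_i}{D_i},\qquad\text{where } D_i=\prod_j(X_i+Y_j),\quad R_i=\sum_jv_j\prod_{k\ne j}(X_i+Y_k).\]
By~\eqref{eq_prod}, $D$ is available. So is $R$, because for a scale $\eta$ we have
\[R_i=\frac1\eta\Big(\prod_j(X_i+Y_j+\eta v_j)-D_i\Big)+O^*(\eta).\]
Finally, $S_i\ge t_i$ if and only if the integer $2X_iR_i-(2t_i-1)D_i$ is positive, which we can test.

\begin{proof}[Proof of Lemma~\ref{lem_pair}]
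Subtracting the available feature $b_1=\sum_j[j=1]b_j$ from both $a$ and $b$, we may assume that $b_1=0$. Close enough approximations of $a,b,v$ change $y$ by less than any given scale. So we may also assume that
\[a=\alpha/\sigma_1,\qquad b=\beta/\sigma_2,\qquad v=\nu/\sigma_3,\]
where $\alpha,\beta,\nu$ are stored and $\sigma_1,\sigma_2,\sigma_3$ are scales. We keep $\beta_1=0$ by clipping $\beta_j$ at $\pm C\cdot[j\ne1]$, where the constant $C$ bounds $|\beta|$.

Take a scale $h\le\min\{\sigma_1,\sigma_2\}\cdot2^{-3N}$, to be specified later, and denote
\[A_l=\sum_je^{-hlb_j}v_j,\qquad Z_l=\sum_je^{-hlb_j}.\]
Let $q$ be the stored table with entries $-hl/\sigma_2$. The features
\[U=\frac n{\sigma_3}\Att(q,\beta,\nu),\qquad W=n\cdot\Att(q,\beta,[j=1])\]
are available. At the $l$-th helper, they equal $W=n/Z_l=1+O^*(h)$ and $U=A_lW$. We are about to multiply by the huge numbers $\lambda_l$, so the factor $W$ has to be removed very accurately. By Lemmas~\ref{lem_arith} and~\ref{lem_poly}, the feature $U\sum_{k=0}^{m-1}(1-W)^k$ is available. At the $l$-th helper, it equals
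\[\widetilde A_l=A_l\big(1-(1-W)^m\big)=A_l+O^*(h^m).\]
Apply Lemma~\ref{lem_read} with $c_{(l)}=\lambda_l\widetilde A_l$, where $\lambda$ is the table defined by $P$ and $h$. Up to a factor $1+O^*(h)$, we obtain
\[\sum_l\lambda_l\widetilde A_le^{hla_i}=\sum_jv_j\sum_l\lambda_le^{hl(a_i-b_j)}+O^*(h)=y_i+O^*(h).\]
The first equality uses the bound on $\sum_l|\lambda_l|$ in~\eqref{eq_lambda}, and the second uses the approximation of $P$ there. It remains to take $h$ small enough.
\end{proof}

This finishes the proof of the theorem.
\end{proof}

\section{Consequences}

Formulas of $\LTL$~\cite{BKLP} are evaluated at positions, and a word satisfies a formula if its first position does. They are built from letter tests and tests $i\in\Theta$, for arbitrary sets $\Theta$ of integers, using Boolean connectives, the operators \emph{next} and \emph{until}, and counting. A counting term is the number of positions $j\le i$, or $j\ge i$, that satisfy a formula. One may test if a counting term belongs to a set $\Theta$, and test integer linear inequalities between counting terms.

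\begin{theorem}
\label{thm_lang}
Each of the following is recognized by a flat completely uniform transformer with margin $2^{-n^{O(1)}}$: every language definable in $\LTL$, every regular language with a solvable syntactic monoid, the palindromes, and Dyck-$k$ for every $k$.
\end{theorem}
\begin{proof}
It suffices to find an available $\{0,1\}$-valued feature $y$ with $y_1=[w\in L]$. We then output a stored $z$ with $|z_i/\sigma-(2y_i-1)|\le1/2$, and the margin is at least $\sigma/2$.

For $\LTL$, we show by induction that the truth value of every formula is available. Connectives and inequalities are handled by Lemma~\ref{lem_arith}. Counting terms, membership in $\Theta$ and the next operator are instances of Theorem~\ref{thm_main}(a). Given the truth values $\phi_j,\psi_j$, the formula ``$\phi$ until $\psi$'' holds at $i$ if and only if
\[\sum_{j\ge i}2^{n-j}\big(\psi_j-(1-\psi_j)(1-\phi_j)\big)\ge1,\]
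because the first non-zero term determines the sign of the sum. This sum is again given by Theorem~\ref{thm_main}(a). Past operators can be treated symmetrically. The solvable regular languages are exactly those definable in temporal logic with modular counting~\cite{BMT}, which is a fragment of $\LTL$. For palindromes, the position $i$ looks up the letter at $n+1-i$, and we count the mismatches.

For Dyck-$k$, let $\tau_j\in\{1,\ldots,k\}$ be the type of the $j$-th bracket. Let $s_j=1$ if it is opening and $s_j=-1$ otherwise. We compute $D_j=s_1+\ldots+s_j$ and check that $D_n=0$ and that no $D_j$ is negative. If so, the brackets are paired up, and it remains to compare the types within each pair. Set $b_j=n\cdot\max\{D_j,D_j-s_j\}+j$. Sorting by $b_j$ lists the brackets by depth and then from left to right, so each opening bracket comes right before its partner. Hence, all types agree if and only if $\sum_{j\colon b_j\le b_i}s_j\tau_j=0$ for every closing bracket $i$. We test this by two applications of Theorem~\ref{thm_main}(b), and count the violations.

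We still have to deal with words of length $n<8$. By uniform attention, compute the means of $[j=1]$ and of $[j=r\text{ and }w_j=x]$, for all $r\le7$ and $x\in\Gamma$. For a short word, this vector determines the word, and its first coordinate is at least $1/7$. For all other words, its first coordinate is at most $1/8$. So a ReLU network can correct the output on the finitely many short words without changing it on the rest.
\end{proof}

In~\cite{BKLP}, the sets $\Theta$ may also depend on $n$. Our proof covers this case if the bits $[i\in\Theta_n]$ are appended to the encoding, as they are there. The encoding stays bounded, and membership of a counting term in $\Theta_n$ becomes a lookup (the bit $[0\in\Theta_n]$ is a function of $n$).

For the next result, we write circuits into the positional encoding, as London and Kanade~\cite{LK} do for length-dependent transformers.

\begin{theorem}
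\label{thm_pad}
A language $L\subseteq\{0,1\}^*$ is in non-uniform $\TC$ if and only if, for some $k$, a bounded completely uniform transformer with margin $2^{-n^{O(1)}}$ decides whether $w\in L$ on the input $w\#^{(|w|+1)^k}$. The transformer can be taken flat.
\end{theorem}
\begin{proof}
Let $C_1,C_2,\ldots$ be circuits for $L$ of constant depth $\Delta$, where $C_r$ has between $1$ and $(r+1)^c$ nodes, and likewise for wires. Each gate tests whether a $\pm1$-weighted sum of its incoming wires reaches an integer threshold. Number the nodes of $C_1,C_2,\ldots$ consecutively, and do the same for the wires. Take $k=c+1$. If $|w|=r$, then all nodes and wires of $C_r$ have numbers at most $n$, the padded length.

The tail, the head and the sign of the wire $j$ are integer functions of $j$ of polynomial growth. So are the threshold of the node $j$ and the index of the input bit that it reads ($0$ for a gate). By Theorem~\ref{thm_main}(a), all of them are available. We cap the addresses at $n+1$. Initially, each input node $i$ looks up its bit $x_i$, and each gate has $x_i=0$. Then we repeat the following step $\Delta$ times, where the second assignment is made only at gates:
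\[u_j\gets\mathrm{sign}_j\sum_i[\mathrm{tail}_j=i]\,x_i,\qquad x_i\gets\Big[\sum_j[i=\mathrm{head}_j]\,u_j\ge\mathrm{threshold}_i\Big].\]
Both sums are given by Theorem~\ref{thm_main}(a). At the end, all nodes of $C_r$ have their correct values. The number of its output node is a function of $n$, so we can look this node up and finish as in Theorem~\ref{thm_lang}.

Conversely, the layers of a bounded transformer are Lipschitz. To find the sign of the output, it is therefore enough to evaluate each layer with $n^{O(1)}$ bits of accuracy. We hard-wire the parameters and $p(1),\ldots,p(n)$ to this accuracy, and replace $\exp$ by a Taylor polynomial of degree $n^{O(1)}$. Iterated addition, iterated multiplication and division are in $\TC$~\cite{HAB}, so the whole computation is too (cf.~\cite{Chiang}).
\end{proof}

The converse also applies without padding. Since every regular language with a non-solvable syntactic monoid is $\mathsf{NC}^1$-complete~\cite{BCST}, Theorem~\ref{thm_lang} covers all regular languages that bounded transformers recognize with margin $2^{-n^{O(1)}}$, unless $\TC=\mathsf{NC}^1$ non-uniformly. Note also that all our scales can be powers of two. Then $p(i)$ is rational, and it is computable in time polynomial in $i$ whenever the sets $\Theta$ or the circuits are polynomial-time computable from a unary index.

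Lastly, we show that the margin cannot be much larger. The proof combines the polynomial approximation of attention with bounded scores~\cite{AS} with a communication argument in the style of~\cite{SHT}.

\begin{theorem}
\label{thm_lower}
If a bounded transformer of dimension $d$ recognizes Dyck-$2$, the binary palindromes, or the star-free language $\{0,1\}^*11\{0,1\}^*$, then $\mu(n)\le2^{-\Omega(n^{1/(d+1)})}$ for large even $n$.
\end{theorem}
\begin{proof}
Split the positions between Alice and Bob in any way, and take a large integer $t$. The players maintain approximations of the vectors at their own positions, layer by layer. The scores are bounded, so replacing $\exp$ by its Taylor polynomial of degree $t$ changes $\frac1n\sum_je^{s_{ij}}f_j$ and $\frac1n\sum_je^{s_{ij}}$ by $O(2^{-t})$. The new expressions are linear combinations of the moments $\frac1n\sum_j\pi(f_j)$, where $\pi$ is a monomial of degree at most $t+1$. Their coefficients depend only on $f_i$. There are at most $(t+2)^d$ moments, and both the moments and the coefficients are at most $2^{O(t)}$ in absolute value.

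The players exchange their contributions to each moment, rounded to $O(t)$ bits. The denominator $\frac1n\sum_je^{s_{ij}}$ is at least a positive constant, so they can evaluate the layer with error $O(2^{-t})$. By the Lipschitz property, the error after all layers is also $O(2^{-t})$. Thus, for $t=\max\{0,\log_2(1/\mu(n))\}+O(1)$, they decide membership with $O(t^{d+1})$ bits of communication.

For the first two languages, giving each player one half of the word encodes equality of $n/2$-bit strings. For the third, the words $x_1y_10x_2y_20\ldots$, filled up with zeros, encode disjointness of $\lfloor n/3\rfloor$-bit strings. Both problems need $\Omega(n)$ bits of deterministic communication~\cite{KN}. Hence, $t=\Omega(n^{1/(d+1)})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} J.~Alman and Z.~Song. Fast attention requires bounded entries. NeurIPS, 2023.
\bibitem{BKLP} P.~Barcel\'o, A.~Kozachinskiy, A.~W.~Lin and V.~Podolskii. Logical languages accepted by transformer encoders with hard attention. ICLR, 2024.
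\bibitem{BCST} D.~A.~M.~Barrington, K.~Compton, H.~Straubing and D.~Th\'erien. Regular languages in $\mathsf{NC}^1$. \emph{JCSS} 44, 1992.
\bibitem{BMT} A.~Baziramwabo, P.~McKenzie and D.~Th\'erien. Modular temporal logic. LICS, 1999.
\bibitem{Chiang} D.~Chiang. Transformers in uniform $\TC$. arXiv:2409.13629.
\bibitem{CC} D.~Chiang and P.~Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.
\bibitem{Hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL} 8, 2020.
\bibitem{HAB} W.~Hesse, E.~Allender and D.~A.~M.~Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{JCSS} 65, 2002.
\bibitem{KS} A.~Kozachinskiy and T.~Steifer. A completely uniform transformer for parity. arXiv preprint, January 2025.
\bibitem{KSW} A.~Kozachinskiy, T.~Steifer and P.~Wa{\l}\c{e}ga. Parity, sensitivity, and transformers. arXiv:2602.05896.
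\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{LB} A.~W.~Lin and P.~Barcel\'o. The role of logic and automata in understanding transformers. arXiv:2509.24024.
\bibitem{LK} C.~London and V.~Kanade. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024.
\bibitem{MS} W.~Merrill and A.~Sabharwal. Exact expressive power of transformers with padding. arXiv:2505.18948.
\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{SHT} C.~Sanford, D.~Hsu and M.~Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
\bibitem{SMCS} A.~Svete, W.~Merrill, R.~Cotterell and A.~Sabharwal. Revisiting padded transformer expressivity: which architectural choices matter and which don't. arXiv:2605.30523.
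\bibitem{YCA} A.~Yang, D.~Chiang and D.~Angluin. Masked hard-attention transformers recognize exactly the star-free languages. arXiv:2310.13897.
\bibitem{YSCA} A.~Yang, L.~Strobl, D.~Chiang and D.~Angluin. Simulating hard attention using soft attention. arXiv:2412.09925.
\bibitem{YG} P.~Yin and X.-S.~Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083.
\end{thebibliography}

\end{document}
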